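# Executing Optimal Plans over Web Services

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under the bottleneck cost metric, an optimal plan for a query over web services can be found in polynomial time for arbitrary precedence constraints. The metric assumes independent selectivities and charges nothing for joining the branches of a plan. We ask whether a query can be answered in roughly the predicted time when the independence assumption holds *exactly*. Let $M$ be the predicted time, with at least one unit charged per tuple sent or received, plus the size of the full result.

We show that no randomized algorithm lists the result in time polynomial in $M$ and the number of services unless NP = RP. This holds even for plans of constant cost with a single result tuple. Our main result classifies all recursively enumerable classes of precedence graphs. Assuming that Clique has no randomized fixed-parameter algorithm, time $f(G)M^{O(1)}$ is achievable for the graphs $G$ in a class if and only if a width derived from submodular width is bounded on the class. The proof also applies to ordinary joins. Under the same assumption, exact independence does not enlarge the family of fixed-parameter tractable classes of join queries.

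## 1. INTRODUCTION

Srivastava, Munagala, Widom and Motwani [18] proposed a Web Service Management System (WSMS) that answers a query by arranging web services into a pipelined DAG. The cost of a plan is the load on its busiest service. They proved that an optimal plan can be found in polynomial time, whereas the analogous problem for the sum of the loads is NP-hard.

Their cost model rests on two assumptions. First, selectivities are independent. Second, the work of the WSMS itself, which includes joining parallel branches, is never the bottleneck. We ask whether the first assumption justifies the second.

**EXAMPLE 1.1.** *A travel site assembles a trip from $m$ components. For each component, one service returns $D$ offers. For certain pairs of components, another service tests two offers for compatibility. If all tests run in parallel, no service sees more than $D^2$ tuples per request. If the selectivities of the tests multiply to $D^{-m}$, one trip survives. The plan is cheap and its result is small, but the WSMS must still find that trip among $D^m$ combinations.* □

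On arbitrary data such a join is NP-hard. However, the standard hard instances violate independence, so they say nothing about a cost model that assumes it. We therefore give the model the most favorable setting: every intermediate result, in every possible plan, has exactly its estimated size. Proving hardness in this setting raises three difficulties:

1. The result size is known in advance, so there is no yes/no question about emptiness in which to encode a hard problem.
2. A reduction must control the sizes of all subjoins exactly, although counting them is in general as hard as the problem being encoded.
3. If the result is small, dropping one condition may enlarge it only by that condition's selectivity factor. In the usual reductions it can release a huge number of tuples.

We discuss related work in Section 2 and define the model in Section 3. Our contributions are as follows.

- We associate a *width* $w$ with each precedence graph. Known join algorithms then execute an optimal plan in time $M^w$, up to polylogarithmic and query-dependent factors. Series-parallel constraints have width 1, which justifies the assumption of [18] for them up to such factors (Section 4).
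- We show that exactly independent queries can be answered in randomized time polynomial in $M$ and the number of services if and only if NP = RP (Section 5).
- We reduce $k$-Clique to exactly independent data over *every* precedence graph of width at least $Ck^3\log k$, for an absolute constant $C$. This gives the classification, conditional on the parameterized hardness of Clique (Section 6).

## 2. RELATED WORK

### 2.1 Queries over Web Services

The model of [18] has been studied with different routes for different tuples [5, 6] and with communication costs between services [19]. Kalumin and Deshpande [9] refine the costing of many-to-many joins. These papers concern the choice of a plan or routing. Our lower bounds hold when an optimal plan is supplied, and they also cover algorithms that follow no plan.

### 2.2 Complexity of Joins

Acyclic joins take linear time in their input and output [22]. For arbitrary data, Grohe [8] classified the tractable query classes of bounded arity. Marx [14] introduced submodular width to treat unbounded arity; see [11] for recent work on this measure. PANDA [1] attains submodular width as its exponent.

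The lower bounds in [8, 14] place no statistical restriction on the data. Marx's bound also assumes the Exponential Time Hypothesis. We avoid that hypothesis, in view of its recently announced refutations (see [15]).

### 2.3 Independent Data

Independence has been a standard assumption since System R [17]. Its closest theoretical counterpart is the random database, for which Atserias, Grohe and Marx [2] study join plans. Li, Razborov and Rossman [13] prove lower bounds for binary relations on random data, against bounded-depth circuits. Rosenthal [16] shows that such data can admit exponents asymptotically below treewidth. Our data is chosen adversarially subject to exact independence, and our bounds apply to all algorithms under worst-case assumptions. We know of no earlier hardness result under this promise.

### 2.4 Techniques

Section 5 combines isolation [21] with Barrington's theorem [3], used much as in Kilian's randomization [10]. Section 6 uses Marx's highly connected sets [14], region growing [12], routing through random intermediate points [20], and the usual grid encoding of cliques [8]. Our tests are relatives of the parity gadgets of [4]. Lemma 6.8 is in the spirit of Erdős, Lovász and Spencer [7].

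## 3. PRELIMINARIES

### 3.1 Queries and Exact Independence

A query consists of an input table $I$ and services $\mathrm{WS}_1,\dots,\mathrm{WS}_n$ with a precedence DAG $G$. Let ${\downarrow}i$ consist of $i$ and its ancestors in $G$. Given an input tuple and one value from each proper ancestor, $\mathrm{WS}_i$ returns a finite set of values for its own attribute. Selection predicates are folded into the services. Access to all ancestors is only a convenience, since parents can copy their inputs into their outputs.

A set $S$ of services is *closed* if ${\downarrow}i\subseteq S$ for all $i\in S$. For closed $S$, let $J_S$ be the join of $I$ with the services in $S$. To *answer* the query is to list $J_{[n]}$. Service $i$ has selectivity $s_i$, and we write $R[S]=\prod_{i\in S}s_i$.

**DEFINITION 3.1 (EXACT INDEPENDENCE).** *The data is exactly independent if $|J_S|=|I|\,R[S]$ for every closed $S$.* □

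### 3.2 Plans and Predicted Time

A plan is a DAG on the services whose reachability order extends that of $G$. If $P_i$ is the set of predecessors of $i$ in the plan, the WSMS forms $J_{P_i}$ and sends it to $\mathrm{WS}_i$. With per-call response times $c_i$, the bottleneck cost is $\max_i c_iR[P_i]$. Let OPT be its minimum over all plans.

We assume $c_i\ge 1+s_i$, so that each tuple sent or received costs at least one unit. The *predicted time* is

$$M=|I|\cdot\mathrm{OPT}+|J_{[n]}|.$$

An algorithm is given $G$, $I$, all $c_i$ and $s_i$, and access to the services. It must work only on exactly independent data. We count operations on attribute values at unit cost, and randomized algorithms may err with probability $1/3$. Throughout, $f$ denotes a computable function that may change from one occurrence to the next.

### 3.3 Width

Our hypergraphs $H=(V,E)$ have no empty hyperedges or isolated vertices. The *submodular width* [14] is

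$$\mathrm{subw}(H)=\max_b\ \min_T\ \max_{\text{bags }X\text{ of }T} b(X).$$

Here $T$ ranges over tree decompositions of $H$. The function $b$ ranges over monotone submodular functions on $2^V$ with $b(\emptyset)=0$ and $b(e)\le1$ for all $e\in E$.

**DEFINITION 3.2 (WIDTH).** *For a nonempty closed set $S$, let $H_S$ have vertex set $S$ and hyperedges ${\downarrow}i$ for $i\in S$. The width of $G$ is $\max_S\mathrm{subw}(H_S)$.* □

## 4. BOUNDED WIDTH

For a fixed hypergraph $H$, PANDA computes a full join of tables of total size $m$ in time $m^{\mathrm{subw}(H)}$ plus the output size, up to polylogarithmic factors [1, Theorem 1.9].

**THEOREM 4.1.** *Fix $G$ of width $w$. On exactly independent data, an optimal plan can be executed in time $O(M^w\operatorname{polylog}M)$.*

PROOF. Treat each input tuple separately, and visit the services in a topological order of the plan. Record the answers of $\mathrm{WS}_i$, with their arguments, in a table $T_i$ over ${\downarrow}i$.

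Let $P$ be some $P_j$, or the set of all services. The part of $J_P$ belonging to the current input tuple is the join of the tables $T_i$, $i\in P$. One inclusion holds because the tables contain only true answers. For the other, a tuple of $J_P$ restricts to a tuple of $J_{P_i}$ for each $i\in P$, and that tuple was sent to $\mathrm{WS}_i$.

This join has hypergraph $H_P$, so PANDA applies. Summed over the input tuples, each table and each join output has size at most $M$. Since $w\ge1$, the running times sum to the stated bound. The calls themselves take total time at most $nM$. □

Series-parallel orders, which include forests, have width 1. Their closed subsets are series-parallel, and each $H_S$ has a tree decomposition whose bags are hyperedges. For a parallel composition, connect the two decompositions. For a series composition, add the lower part to every bag of the upper part.

The next lemma shows that our complexity assumptions are necessary.

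**LEMMA 4.2.** *An exactly independent query can be answered in time $\mathrm{poly}(n,M)$ with an oracle that detects cliques of a given size at most $n$ in graphs with at most $nM$ vertices.*

PROOF. Proceed as above. For each join, form a graph on the recorded tuples, connecting tuples from different tables if they agree on shared attributes. Join tuples correspond to cliques with one vertex per table. List them by backtracking, extending a partial choice only if the oracle confirms that it can be completed. □

## 5. ARBITRARY PRECEDENCE CONSTRAINTS

**THEOREM 5.1.** *Exactly independent queries can be answered in randomized time $\mathrm{poly}(n,M)$ if and only if NP = RP. Hardness holds even if $G$ has two levels, each service has at most three prerequisites, every selectivity is $5$ or $1/5$, $\mathrm{OPT}\le150$, and the input and result each have one tuple.*

PROOF. If NP = RP, apply Lemma 4.2 with error reduction. Conversely, by [21] it suffices to find the satisfying assignment of a CNF formula that has exactly one. Write truth assignments as vectors in $\{1,2\}^m$, and call the satisfying one $x^*$.

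For $x\in\{0,\dots,4\}^m$ and $j\in[m]$, let $E_j(x)$ be the statement

$$(x_j=0\text{ and }x\ne 0)\quad\text{or}\quad(x\in\{1,2\}^m\text{ satisfies the formula}).$$

Let $\pi$ be the permutation of vectors that exchanges $0$ and $x^*$. Then $E_j(x)$ holds exactly when $\pi(x)_j=0$. For uniform $x$, the events $E_j$ are therefore mutually independent, each of probability $1/5$. Only $x^*$ satisfies them all.

Each $E_j$ has a formula of logarithmic depth whose leaves test single coordinates of $x$. Barrington's theorem [3] gives, in polynomial time, permutations $g_{j,1},\dots,g_{j,L}$ of five points, each depending on one coordinate of $x$. Their composition is the identity if $E_j$ holds, and a 5-cycle otherwise.

Introduce variables $r_{j,1},\dots,r_{j,L-1}$, and fix $r_{j,0}=r_{j,L}=0$. For each of these variables and each $x_i$, create a service that returns all five values. For each $j$ and $l\in[L]$, create a filter that tests

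$$r_{j,l}=g_{j,l}(r_{j,l-1}).$$

Fix $x$ and choose the other variables uniformly. A proper subset of the filters in chain $j$ leaves no segment containing both fixed ends. If it has $h$ members, it thus accepts with probability $5^{-h}$. The whole chain accepts with probability $5^{-L}\cdot5\cdot\mathbf 1[E_j(x)]$. Different chains are independent given $x$.

Now average over $x$. Any product of distinct factors $5\cdot\mathbf 1[E_j]$ has mean 1, so every set of $h$ filters accepts with probability $5^{-h}$. This is exact independence. The single result tuple contains $x^*$. With $c_i=1+s_i$, the plan $G$ has cost at most $125\cdot 6/5=150$. □

This plan makes only $O(n)$ calls in total, so the difficulty is unrelated to the time needed to fill the pipeline.

## 6. UNBOUNDED WIDTH

Theorem 5.1 chooses its own precedence graph. We now show that any graph of large width can carry hard, exactly independent data. We work with hypergraphs and return to services in Section 6.5.

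An *instance* $A$ on $H=(V,E)$ places variables with finite ranges at the vertices. Each hyperedge *accepts* or rejects according to the variables at its vertices. A *solution* is an assignment accepted by every hyperedge.

For $F\subseteq E$, let $d_A(F)$ be the probability that all members of $F$ accept a uniformly random assignment. The instance is *independent* if $d_A(F)=\prod_{e\in F}d_A(\{e\})$ for all $F$.

Call $F$ *connected* if it is nonempty and its intersection graph is connected, and write $V(F)$ for its union. Since $d_A$ is multiplicative over connected components, it suffices to control connected sets.

**THEOREM 6.1.** *There is an absolute constant $C$ with the following property. Let $k\ge2$ and $\mathrm{subw}(H)\ge Ck^3\log k$. From a $k$-partite graph with parts of size at most $N$, one can construct in time $f(H)N^{C}$ an instance $B$ on $H$ such that:*

1. *The variables in each hyperedge have at most $f(H)N^{960}$ assignments.*
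2. *If the graph has exactly one $k$-clique, then $B$ is independent, has at most $f(H)$ solutions, and the clique can be read from one of them.*

We first lay out a network in $H$. On it we build an instance whose subjoin sizes can be computed without knowing the clique. We then correct those sizes.

### 6.1 Routing in a Hypergraph

Two vertices are adjacent if they share a hyperedge. A path may consist of a single vertex. A chordless path has at most two vertices in any hyperedge. Given nonnegative hyperedge weights $y$, the *length* of a path is the total weight of the hyperedges it meets.

**THEOREM 6.2 (Marx [14, Theorem 5.1]).** *There is a constant $\lambda\in(0,1]$ such that, whenever $\mathrm{subw}(H)>\frac32(h+1)$, there are $W\subseteq V$ and $\mu:V\to[0,1]$ with the following properties. First, $\mu(W)\ge h$, and $\mu(e)\le1$ for all $e\in E$. Second, for disjoint $X,X'\subseteq W$, any weighting that gives all $X$–$X'$ paths length at least 1 has total weight at least $\lambda\min\{\mu(X),\mu(X')\}$.*

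**LEMMA 6.3.** *Let $w=\mathrm{subw}(H)$ be sufficiently large. For some $\rho=O(\log w/w)$ and all sufficiently large $K$, there are vertices $v_1,\dots,v_K$, not necessarily distinct, and a $v_a$–$v_b$ path for each pair $\{a,b\}$, such that every hyperedge meets at most $\rho K^2$ of these paths.*

PROOF. Let $\nu$ be $\lambda\mu$ restricted to $W$, and put $z=\nu(V)=\Omega(w)$. Fix weights $y$ of total 1. For disjoint $X,X'\subseteq V$ and $r>0$, Theorem 6.2 gives:

$$\text{if all $X$–$X'$ paths have length at least }r,\text{ then }\min\{\nu(X),\nu(X')\}\le 1/r. \tag{1}$$

We first find a set of large mass and small radius. Put $\delta=10/z$. Call a vertex *long* if its one-vertex path has length at least $\delta$. Since $\sum_e y_e\nu(e)\le1$, the long vertices have mass at most $z/10$. Let $\mathrm{dist}'$ denote distance along paths that avoid them.

Starting with all other vertices, repeatedly choose a remaining vertex $c$ as a center. Let $Q_j$ be the set of remaining vertices $v$ with $\mathrm{dist}'(c,v)\le4\delta j$. Take the least $j\ge1$ with $\nu(Q_{j+1})\le2\nu(Q_j)+1$. Until then $\nu(Q_j)+1$ doubles at each step, so $j\le1+\log_2(z+1)$. Declare $Q_j$ a *cluster* and $Q_{j+1}\setminus Q_j$ its *shell*, and remove both. Every path between different clusters has length at least $\delta$: it either contains a long vertex or has length above $4\delta$.

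If a shell is nonempty, a path of length above $4\delta$ leaves its center and avoids long vertices. Some initial part of this path has length in $[\delta,2\delta)$. The parts for different centers meet no common hyperedge, because centers are more than $4\delta$ apart in $\mathrm{dist}'$. Hence at most $1/\delta=z/10$ shells are nonempty.

Each shell has mass at most that of its cluster plus 1. The clusters therefore have total mass at least $2z/5$. If each had mass below $z/8$, we could split them into two groups of mass at least $z/8$, contradicting (1). So some cluster $Q$ has mass at least $z/8$ and radius $O(\log z/z)$.

For $r>8/z$, (1) shows that the vertices outside $Q$ at distance at least $r$ from it have mass at most $1/r$. In particular, vertices with no path to $Q$ have mass zero. Finite distances are at most 1. Integrating over $r$, a vertex drawn from $\nu/z$ has expected distance $O(\log z/z)$ from the center of $Q$.

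Thus, for every $y$, two independent vertices drawn from $\nu/z$ have expected distance at most some $\rho=O(\log w/w)$. By the minimax theorem, there is a randomized choice of path for each pair of endpoints under which every hyperedge is met with probability at most $\rho$.

Draw $v_1,\dots,v_K$ independently, and then draw their paths independently. The number meeting a given hyperedge has mean at most $\rho K^2/2$. Its variance is $O(K^3)$, since disjoint pairs are independent. Chebyshev's inequality and a union bound finish the proof. □

Next we find hyperedges that can each receive a constant fraction of the maximum load.

**LEMMA 6.4.** *Let $\Gamma$ be a multigraph with $m\ge2$ nodes and maximum degree at most 8. If $\mathrm{subw}(H)\ge C'm\log m$, for an absolute constant $C'$, then there are an integer $r\ge1$, a host hyperedge for each node, and $r$ chordless paths for each edge of $\Gamma$, repetitions allowed, such that:*

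- *each path joins the hosts of the two ends of its edge;*
- *each hyperedge meets at most $80r$ paths in total.*

PROOF. Apply Lemma 6.3 with $\rho<1/(256m)$ and $K$ divisible by 8. Identify each pair of points of $[K]$ with its path. Initially all pairs are *live*.

In round $j$, choose a hyperedge $e_j$ meeting the largest number $\theta_j$ of live pairs, and delete this set $\Omega_j$ of pairs. Then, while some point has a positive number of live pairs below $3K/4$, *prune* it by deleting those pairs. Continue until no pair is live, and put $\theta_j=0$ afterwards. The sequence $\theta_j$ is nonincreasing, and $\theta_1\le\rho K^2$.

We claim that $\sum_j\theta_j\ge K^2/128$. If at most $K/8$ points are pruned, pruning deletes at most $K^2/8$ pairs, and the sets $\Omega_j$ contain all the others. Otherwise, consider the first $K/8$ pruned points. Each had already lost at least $K/4$ pairs, at most $K/8$ of them through pruning. So each lies in at least $K/8$ pairs of $\bigcup_j\Omega_j$. A pair is counted at most twice, and the claim follows.

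If $\theta_{j+m}\le\theta_j/2$ for all $j$, then $\sum_j\theta_j\le2m\rho K^2<K^2/128$. Hence some $j$ has $\theta_{j+m}>\theta_j/2$. Put $\theta=\theta_j$ and consider the pairs live at the start of round $j$. Every hyperedge meets at most $\theta$ of them. Any two points with live pairs, equal or not, have at least $K/2$ common live neighbors.

Use $e_j,\dots,e_{j+m-1}$ as hosts. Their sets $\Omega$ are disjoint, and each has at least $\theta/2$ members. To route an edge of $\Gamma$, choose a uniform pair from the set $\Omega$ at each end. Take one point from each pair, and connect the two points through a uniform common live neighbor. The union of the four paths contains a chordless path between the hosts.

Over all edges of $\Gamma$, a live pair is chosen from a set $\Omega$ at most $16/\theta$ times in expectation. A point is therefore taken at most $16K/\theta$ times in expectation. It follows that a live pair serves as a connector at most $2(16K/\theta)(2/K)=64/\theta$ times in expectation. Each hyperedge thus meets at most 80 routes in expectation. All probabilities are rational, so we may take $r$ to be a common denominator. □

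### 6.2 All-or-Nothing Tests

An *auxiliary* variable is one whose range depends only on $H$ and $k$. Such variables can simulate coins whose rational biases depend only on $H$ and $k$.

**LEMMA 6.5.** *Let $F_0$ be connected and $p\ge2$. Variables over $\mathbb Z_p$ can be placed so that each $e\in F_0$ can compute a share $\sigma_e\in\mathbb Z_p$, and $(\sigma_e)_{e\in F_0}$ is uniform among the vectors with sum zero.*

PROOF. Root a spanning tree of the intersection graph of $F_0$. For each non-root $e$, place a variable $z_e$ at a vertex shared with its parent. Put $z_{\mathrm{root}}=0$, and let $\sigma_e$ be $z_e$ minus the variables of the children of $e$. The shares sum to zero. Summing them over subtrees inverts the map. □

Take $p=|E|+1$, and suppose that each $e\in F_0$ computes a bit $b_e$ from other variables. In a *positive test* on $F_0$, each $e$ requires $\sigma_e=b_e$. A *negative test* is the same, except that the root requires $\sigma_e\ne b_e$. Every test uses fresh shares.

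Fix the bits, and consider the probability that all members of $F\cap F_0$ pass. If $F\not\supseteq F_0$, their shares are independent and uniform. The probability is then a positive constant that does not depend on the bits. If $F\supseteq F_0$, the probabilities for the two tests are, respectively,

$$p^{1-|F_0|}\,\mathbf 1[\text{all }b_e=0]\qquad\text{and}\qquad p^{1-|F_0|}\,\mathbf 1[\text{some }b_e=1]. \tag{2}$$

### 6.3 An Instance with Predictable Subjoins

**The network.** Let $\Gamma$ have nodes $(a,b,j)$ with $a,b\in[k]$ and $j\in[2k]$. Nodes with the same $j$ form a *layer*. For each $a$, connect the nodes $(a,\cdot,\cdot)$ as a $k\times2k$ grid, called a *row sheet*. For each $b$, connect $(\cdot,b,\cdot)$ likewise as a *column sheet*. Each sheet has its own edges, which we call *links*. There are $2k$ sheets, every layer is connected, and the maximum degree is at most 8.

Apply Lemma 6.4 with $m=2k^3$. Use each path three times, so that each link has $3r$ *wires*. Choose a prime $q$ between $q_0=\max\{3r,\lceil N^{1/r}\rceil\}$ and $2q_0$. Label the wires of each link by distinct elements of $\mathbb F_q$.

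For each wire, place a *register* in $\mathbb F_q^2$ at every vertex of its path. Consecutive registers must be equal. Assign each such equality to a hyperedge containing both vertices. A hyperedge meets at most $240r$ wires and so contains at most $960r$ field coordinates. These have at most $f(H)N^{960}$ assignments.

We define two instances on the registers. Both contain the wire equalities. A condition at a node is always checked by its host.

**The reference instance $L$.** For each wire, the node at one end requires the first coordinate of its end register to be zero. The node at the other end requires the second coordinate of its end register to be zero. The equations of $L$ form a nonsingular square system. Hence $L$ is independent and has exactly one solution.

**The hard instance $A$.** The *state* of a node consists of two polynomials of degree less than $r$, one for each of its sheets. The node requires its end registers to come from a state. That is, a wire with label $\xi$ must hold $(g(\xi),0)$, where $g$ is the polynomial for that wire's sheet. The registers determine the state.

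Encode each part $V_1,\dots,V_k$ of the input graph injectively by such polynomials. A state of $(a,b,j)$ is *legal* if its row polynomial encodes a vertex of $V_a$, its column polynomial encodes a vertex of $V_b$, and these vertices are equal when $a=b$ and adjacent otherwise.

Checking legality directly would make the subjoin sizes depend on the numbers of partial cliques. We use tests instead. Relative to a set $F\subseteq E$:

- A node is *present* if its host lies in $F$.
- A wire *works* if both its nodes are present and all its equalities are assigned to members of $F$.
- A link *works* if at least $r$ of its wires work.
- A layer is *complete* if all its nodes are present and all links within it work.

These properties persist when $F$ grows. For every connected $F_0$, add to $A$ a positive test on $F_0$. Its bit $b_e$ is 1 exactly when $e$ hosts a node that lies in a layer complete for $F_0$ and does not have a legal state.

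**LEMMA 6.6.** *For each connected $F$, one can compute without knowing the clique a rational $\alpha(F)\in(0,1]$, depending only on $H$, $k$ and $F$, and an instance $Z^F$ obtained by adding equations to $L$. If the graph has exactly one $k$-clique, then*

$$d_A(F)=\alpha(F)\,d_{Z^F}(F). \tag{3}$$

PROOF. Call an end of a non-working wire *loose* if its node is present. Let $\ell$ be the number of loose ends. The equalities assigned to $F$ divide the wires into segments. Each segment is a working wire, or contains exactly one loose end, or contains no end at a present node. Let $h$ count the segments of the last kind.

In $L$, these three kinds have 0, 1 and 2 free coordinates. So $F$ accepts $q^{2h+\ell}$ register assignments in $L$.

Now consider $A$. Call states for the present nodes *consistent* if they give equal values at the two ends of each working wire. By (2), the tests together contribute a constant factor $\alpha(F)$ and require legality precisely in the layers complete for $F$. Here we use that the test on $F$ itself is included, and that a layer complete for a subset of $F$ is complete for $F$.

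Consistency forces equal polynomials across a working link. In a complete layer, consistent legal states therefore describe a clique, which must be the unique one. That clique also gives consistent states at all present nodes.

The admissible state families consequently form a translate of a linear space: the consistent families that vanish on the complete layers. Its dimension $u$ can be computed by linear algebra, without reference to the clique. Thus $d_A(F)$ equals $\alpha(F)q^{2h+u}$ divided by the total number of register assignments.

We claim that $u\le\ell$. Let $\varphi$ count the pairs consisting of a present node and a non-working link at that node. Such a link has more than $2r$ non-working wires, so $\ell\ge2r\varphi$.

Within each sheet, the working links divide the present nodes into connected *pieces*. A consistent family has one polynomial per piece. Therefore $u$ is at most $r$ times the number of pieces that meet no complete layer.

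A piece that is not a whole sheet has a non-working link of that sheet at one of its nodes. There are at most $\varphi$ such pieces.

Suppose that a whole sheet is a piece and meets no complete layer. Then every layer is incomplete and contains a present node. Since layers are connected, each contains a non-working link at a present node. So $\varphi\ge2k$, which is the total number of sheets.

In all cases at most $2\varphi$ pieces meet no complete layer, and $u\le2r\varphi\le\ell$.

Finally, obtain $Z^F$ from $L$ by setting the free coordinate to zero at $\ell-u$ of the loose ends. Their hosts lie in $F$, so $F$ now accepts $q^{2h+u}$ register assignments. This gives (3). □

### 6.4 Restoring Independence

Equation (3) expresses each count of $A$ through a known restriction of $L$. A negative test can subtract that count.

**LEMMA 6.7.** *From $A$, $L$ and the instances $Z^F$, one can build an instance $B$, adding only auxiliary variables, such that (3) implies*

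$$d_B(F)=2^{-|F|}d_L(F)\quad\text{for all }F\subseteq E.$$

*In that case, every assignment accepted by $A$ on a connected component of $H$ extends to a solution of $B$.*

The subtraction leaves small constant errors, which the following lemma absorbs. Let $\kappa$ be the number of connected subsets of $E$.

**LEMMA 6.8.** *Suppose a rational $\tau(F)$ is given for every connected $F$. If each $\tau(F)$ is sufficiently close to $2^{-|F|}$, in terms of $H$, then one can construct an instance $U$ with $d_U(F)=\tau(F)$ for all connected $F$.*

PROOF. For each connected $F_0$, take fresh shares modulo 2 and put $\chi_{F_0,e}=(-1)^{\sigma_e}$. The product of these signs over $F_0$ is 1. Over a nonempty proper subset of $F_0$, their product has mean zero.

Using a private coin, let $e$ accept with probability

$$\tfrac12\Big(1+\sum_{F_0\ni e}\omega_{F_0,e}\,\chi_{F_0,e}\Big),$$

where the $\omega_{F_0,e}\in[-1/\kappa,1/\kappa]$ are rational. Put $\varepsilon_{F_0}=\prod_{e\in F_0}\omega_{F_0,e}$. Expanding the product over $e\in F$ gives

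$$2^{|F|}d_U(F)=\sum_{\mathcal F}\ \prod_{F_0\in\mathcal F}\varepsilon_{F_0},$$

where $\mathcal F$ ranges over families of pairwise disjoint connected subsets of $F$.

For connected $F$, the right side is $1+\varepsilon_F$ plus a polynomial, without constant term, in the $\varepsilon_{F_0}$ with $F_0\subsetneq F$. We can therefore solve $d_U=\tau$ in order of increasing $|F|$. Each $\varepsilon_F$ is a rational polynomial in the targets, and it vanishes when all targets take the values $2^{-|F_0|}$. Near that point $|\varepsilon_F|\le\kappa^{-|F|}$. Such a value is attained by setting all but one of its coefficients $\omega_{F,e}$ to $1/\kappa$. □

PROOF OF LEMMA 6.7. For each connected $F_0$, define an instance $Y^{F_0}$. Hyperedges outside $F_0$ always reject. Those in $F_0$ impose $L$ and a negative test, where $b_e=1$ exactly when $Z^{F_0}$ rejects at $e$. The root also requires a coin to succeed, with probability

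$$\alpha(F_0)\,p^{\,|F_0|-1-|E|\,|V(F_0)|}\le1.$$

For connected $F\ne F_0$, the value $d_{Y^{F_0}}(F)$ is a constant in $[0,1]$ times $d_L(F)$. For $F=F_0$, equations (2) and (3) give

$$d_{Y^F}(F)=p^{-|E|\,|V(F)|}\big(\alpha(F)d_L(F)-d_A(F)\big). \tag{4}$$

Give each vertex an independent *mode*. For a small rational $\zeta>0$, its possible values are:

- mode $A$, with probability $\eta=\zeta p^{-|E|}$;
- mode $Y^{F_0}$, with probability $\zeta$ for each connected $F_0$;
- a background mode, with probability $\beta=1-\eta-\kappa\zeta$.

The background mode imposes $L$ together with an instance $U$ on fresh variables, to be chosen below. All modes share the same registers. A hyperedge accepts in $B$ if its vertices all have the same mode and it accepts in that mode.

If a connected set $F$ accepts, all of $V(F)$ has one mode. Writing $v=|V(F)|$, we obtain

$$d_B(F)=\eta^v d_A(F)+\zeta^v\sum_{F_0}d_{Y^{F_0}}(F)+\beta^v d_U(F)d_L(F).$$

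By (4), the two terms containing $d_A(F)$ cancel. What remains is

$$d_B(F)=\big(\gamma(F)+\beta^v d_U(F)\big)\,d_L(F).$$

Here $\gamma(F)\in[0,\kappa\zeta]$ is rational and depends neither on the input graph nor on $q$.

As $\zeta\to0$, the targets $\tau(F)=\beta^{-v}(2^{-|F|}-\gamma(F))$ tend to $2^{-|F|}$. Halve $\zeta$ until the construction of Lemma 6.8 succeeds, and use the resulting $U$. All its variables are auxiliary. The required identity now holds for connected sets, and hence for all sets.

For the last assertion, use mode $A$ on the given component. Every other component has an accepted assignment, because $d_B$ is positive. □

### 6.5 The Classification

PROOF OF THEOREM 6.1. Construct $B$ as above. The routing can be found by exhaustive search. The auxiliary variables have at most $f(H)$ assignments in total, since $k$ is bounded in terms of $H$. The register count in Section 6.3 then gives part 1, and tabulating each hyperedge gives the time bound.

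Suppose that the clique is unique. Since $L$ is independent, Lemma 6.7 makes $B$ independent. Since $L$ has one solution, the number of solutions of $B$ is $2^{-|E|}$ times the number of auxiliary assignments.

As $\Gamma$ is connected, all hosts and wires lie in one component of $H$. The clique gives an assignment accepted by $A$ there, so some solution of $B$ has mode $A$ on that component. Every layer is complete for that component. In any such solution, the node states therefore describe the clique. □

**THEOREM 6.9.** *Let $\mathcal G$ be a recursively enumerable class of precedence graphs. Consider answering exactly independent queries with $G\in\mathcal G$ in randomized time $f(G)M^{O(1)}$.*

1. *If $\mathcal G$ has bounded width, this is possible, even deterministically.*
2. *If $\mathcal G$ has unbounded width, this is possible if and only if $k$-Clique on $N$-vertex graphs can be solved in randomized time $f(k)N^{O(1)}$. Hardness holds even with one input tuple and a result size bounded in terms of $G$.*

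PROOF. Theorem 4.1 gives part 1. Lemma 4.2, with error reduction, gives the "if" direction of part 2. For the other direction, suppose that the queries can be answered in time $f(G)M^c$, and take an instance of $k$-Clique.

*Isolation.* Form the usual $k$-partite graph with a copy of the vertex set in each part. Process the parts in turn. For each, choose $j$ uniformly from $\{1,\dots,\lceil\log_2N\rceil+1\}$, and retain each vertex with probability $2^{-j}$.

Suppose that the surviving cliques use $h\ge1$ vertices of the current part. One choice of $j$ satisfies $1/4<h2^{-j}\le1/2$. With that choice, exactly one of these vertices is retained with probability at least $1/8$. So if a clique exists, exactly one survives with probability at least $(8\log_2N+16)^{-k}$. It suffices to repeat $f(k)N$ times.

*The query.* Search $\mathcal G$ for a graph $G$ and a closed set $S$ such that $H_S$ admits the routing used in Section 6.3. The search terminates because the width is unbounded, and it depends only on $k$. Build $B$ on $H_S$, and let $D_i$ be the set of assignments to the variables at vertex $i$.

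Use one input tuple. For $i\in S$, service $i$ returns all values in $D_i$ that make the hyperedge ${\downarrow}i$ accept, given the values of its ancestors. Every other service returns one dummy value. For every closed $S'$,

$$|J_{S'}|=d_B\big(\{{\downarrow}i:i\in S'\cap S\}\big)\prod_{i\in S'\cap S}|D_i|.$$

If isolation succeeded, the data is therefore exactly independent. Its selectivities are known: $s_i=|D_i|\,d_L(\{{\downarrow}i\})/2$ for $i\in S$, and $s_i=1$ otherwise. Put $c_i=1+s_i$.

*The predicted time.* Consider the plan that follows $G$ and places every service outside $S$ after all of $S$. A service $i\in S$ has cost

$$|J_{{\downarrow}i\setminus\{i\}}|+|J_{{\downarrow}i}|\le f(k)N^{960}.$$

Every other service has cost $2|J_S|\le f(k)$. Hence $M\le f(k)N^{960}$.

Run the assumed algorithm up to its time bound, answering its calls from the tables of $B$. Check each output tuple for a clique. The check rules out false positives when the independence promise fails. The total time is $f(k)N^{O(c+1)}$. □

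The same argument applies without the translation into services. An instance is just a natural join with one table per hyperedge. For such a join, independence says that each subjoin has exactly the size estimated from the table sizes and attribute domain sizes.

**COROLLARY 6.10.** *Assume that $k$-Clique has no randomized $f(k)N^{O(1)}$ algorithm. For a recursively enumerable class of hypergraphs, the solutions of independent instances can be listed in randomized time $f(H)(\text{input size}+\text{output size})^{O(1)}$ if and only if the class has bounded submodular width.*

PROOF. For bounded width, use PANDA. For unbounded width, apply the isolation step above and Theorem 6.1. □

## 7. CONCLUSIONS

The bottleneck metric makes optimization easy by leaving the joins between branches uncharged. Exact independence does not make those joins cheap. Under the assumptions of Theorem 6.9, the predicted time is achievable up to a polynomial and a query-dependent factor precisely for classes of bounded width. Several questions remain:

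- We classify tractable classes, but do not determine the best exponent for an individual precedence graph. Our constants are large and have not been optimized.
- Theorem 6.9 concerns listing the full result. We have not classified the problem of finding just one result tuple.
- Our instances are exactly independent but carefully constructed. We do not prove the same classification for randomly generated data.
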